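# On the failure of tree-reweighted message-passing and its local tightenings for near-submodular energies

Claude

*Autonomous unpublished manuscript*

## Abstract

For binary pairwise Markov random fields, a fixed point of tree-reweighted (TRW) message-passing certifies part of an optimal configuration, and it solves submodular problems exactly. Kolmogorov and Wainwright, who proved this, suggested that most variables should remain certified when only a few edges are non-submodular. We show that this fails on large graphs in their own random ensemble, which has centered Gaussian node terms, couplings of scale $\sigma$, and a fraction $\varepsilon$ of non-submodular edges. On grids of dimension $d\ge3$ with $\sigma$ above a constant, if the grid size tends to infinity and then $\varepsilon\to0$, the certified fraction tends to $\Theta(\sigma^{-2d})$, although it equals one at $\varepsilon=0$. Tightening by any fixed family of clusters of bounded diameter, with consistency imposed on boxes, does not help: all these relaxations approach the midpoint of two ground states of a random field Ising model. For TRW itself and large $\sigma$, we bound the certified fraction on large grids by $O(\sigma^{-1/20})$ for every $\varepsilon\in(0,1)$. This bound also holds for $d=2$ when $\min(\varepsilon,1-\varepsilon)\ge e^{-c\sigma^{4/3}}$. On complete graphs with $N$ nodes and $\sigma\propto1/N$, we compute the limiting fraction exactly.

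## 1 Introduction

Finding a minimum energy configuration of a Markov random field (MRF) is intractable in general, and a standard response is to solve a linear programming (LP) relaxation. Tree-reweighted (TRW) message-passing [20, 11] is designed for the most basic such relaxation. For binary variables, Kolmogorov and Wainwright [12] proved that any fixed point with weak tree agreement solves this LP, that the variables it fixes belong to an optimal configuration, and that it solves submodular problems exactly.

Submodular problems can already be solved by graph cuts, so the value of these guarantees depends on how many variables are fixed when submodularity fails. It was suggested in [12] that TRW should continue to perform well on *near-submodular* energies, and experiments on a random ensemble supported this. When the basic LP does fail, the usual remedy is to add constraints on small clusters of variables [17].

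The main contribution of this paper is to show that, in three or more dimensions and at strong coupling, neither the suggestion nor the remedy survives on large grids. All our results concern the ensemble of [12].

First, we find the solution of the relaxation in the limit where the grid grows and then the fraction of non-submodular edges tends to zero (Theorem 1). It is the same for TRW and for every fixed relaxation of bounded range, as defined in Section 3. It assigns marginals $(\frac12,\frac12)$ to all but a $\Theta(\sigma^{-2d})$ fraction of the nodes, even though the duality gap per node tends to zero.

Second, for TRW itself we give a bound for finite grids that is uniform in the fraction of non-submodular edges (Theorem 2). It also applies to planar grids, unless that fraction is exponentially close to zero or one.

Third, we determine the limiting fraction of fixed variables on complete graphs with couplings of order $1/N$ (Theorem 3).

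The mechanism is as follows. A strongly coupled submodular energy in a weak random field has two nearly opposite configurations of nearly equal energy. Their midpoint is equally good for the relaxation, and it avoids paying for non-submodular edges that the relaxation sees only as parts of a tree. This saving is proportional to the number of nodes. For $d\ge3$ it exceeds whatever the random field can offer for preferring one configuration to the other.

Earlier positive results explain nearly integral LP solutions by assuming that the instance is stable, or close to stable [13, 14]. On the negative side, Rother et al. [16] observed that roof duality [8], which is equivalent to the binary TRW relaxation, labels fewer variables as the couplings and the number of non-submodular terms grow. Almost entirely fractional solutions are known for vertex cover on random graphs [15, 18], and locally tree-like structures are a familiar source of gaps for LP hierarchies [6]. We know of no earlier result of this kind for a vanishing fraction of non-submodular edges. The role of the dimension goes back to Imry and Ma [10]. Distinct ground states for $d\ge3$ were established in [9, 2], and our Lemma 1 adapts the proof of Ding and Zhuang [5] to random couplings.

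Section 2 introduces the ensemble and its ground states, and Section 3 describes the relaxations. Section 4 states and proves the results for grids. Section 5 treats complete graphs and the experiments of [12], and Section 6 concludes.

## 2 Preliminaries

We first fix notation and then prove the estimate on ground states that both grid theorems use. Constants $c,C>0$ depend only on $d$ and may change from line to line.

**Energy functions:** Let $G=(V,E)$ have $n$ nodes. Up to an additive constant, any pairwise energy on $z\in\{-1,1\}^V$ can be written as

$$H(z)=\sum_{(s,t)\in E}J_{st}\,|z_s-\eta_{st}z_t|-\sum_{s\in V}h_sz_s,\qquad J_{st}\ge0,\quad \eta_{st}=\pm1. \tag{1}$$

Edges with $\eta_{st}=1$ are submodular. We use the same formula to define $H$ on $[-1,1]^V$, and write $J(A)=\sum_{e\in A}J_e$ for a set of edges $A$. When all signs are $+1$, $H(x)$ is the average of $H(\operatorname{sign}(x-\theta))$ over $\theta\in(-1,1)$. Its minimum over the cube is then attained at a configuration.

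**The random ensemble:** All parameters are independent, with

$$h_s\sim\mathcal N(0,1),\qquad J_e\sim|\mathcal N(0,\sigma^2)|,\qquad \mathbb P(\eta_e=-1)=\varepsilon .$$

After rescaling, this is the ensemble of [12, Section 5], with mixing parameter $\alpha=1-\varepsilon$ and interaction strength $\sqrt2\,\sigma$. Except in Section 5, $G$ is the nearest-neighbor grid on $V=\{1,\dots,N\}^d$. We regard the parameters as defined on all of $\mathbb Z^d$. A *box* is a product of integer intervals, diameters are measured in $\ell_\infty$, and $\partial U$ is the set of edges of $\mathbb Z^d$ with exactly one endpoint in $U$.

**Ground states and contours:** For a box $B$, let $H^\pm$ be the energy on $\{-1,1\}^B$ obtained by setting all signs to $+1$, including the edges of $\partial B$, and fixing the nodes outside $B$ to $\pm1$. Its minimizer $z^\pm$ is almost surely unique. Put

$$D^\pm(z)=H^\pm(z)-H^\pm(z^\pm),\qquad y=\tfrac12(z^++z^-),\qquad w=\tfrac12(z^+-z^-).$$

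By submodularity, $z^-\le z^+$, and as $B$ grows $z^+$ decreases while $z^-$ increases. Hence $w=1-|y|\in\{0,1\}^B$, and the limit

$$q(\sigma):=\lim_{B\uparrow\mathbb Z^d}\mathbb P(z^+_0=z^-_0)$$

exists. For $B=V$, monotonicity and translation invariance give $\mathbb E\|y\|_1/n\to q(\sigma)$.

A *contour* is a non-empty set $U\subseteq B$ such that $U$ and $\mathbb Z^d\setminus U$ are both connected. The *holes* of a connected set $K\subseteq B$ are the finite components of $\mathbb Z^d\setminus K$, and its *filling* $\bar K$ is the union of $K$ and its holes. Holes and fillings are contours.

A configuration *cuts* $U$ if its values differ across every edge of $\partial U$. We call $U$ *cheap* if, for one of the two boundary conditions, some $z$ that cuts $U$ has $D^\pm(z)<|\partial U|$. The filling of any component of $\{z^+=-1\}$ or of $\{z^-=1\}$ is cheap. In particular, every node with $y_s\ne0$ lies in a cheap contour.

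**Lemma 1.** *Let $d\ge2$ and $\sigma\ge C$. If $d=2$, let the sides of $B$ be at most $L=\exp(c\sigma^{4/3})$. Let the couplings on a set of edges $E_0$ be fixed arbitrarily. Let the others be independent of each other and of $h$, with $\mathbb P(J_e\le t)\le\varepsilon_0+2t/\sigma$ for all $t\ge0$, where $\varepsilon_0\le\sigma^{-3/4}$. Let $\pi_k$ be the probability that a given node $s$ lies in a cheap contour $U$ with $|\partial U|\ge k$ and $|\partial U\cap E_0|\le1$. Then:*

*(a) $\pi_1\le C\sigma^{-9/4}$.*

*(b) If $d\ge3$, then $\pi_k\le Ce^{-\sqrt k}$.*

*(c) If $d\ge3$, $\varepsilon_0=0$ and $E_0=\emptyset$, then $\pi_1\le C\sigma^{-2d}$.*

*Proof.* Fix a boundary condition, and let $g(h)$ be the minimum energy. Let $h^U$ be $h$ with its signs reversed on $U$, and set $\Delta_U=g(h)-g(h^U)$. If $z$ cuts $U$, then reversing both $z$ and $h$ on $U$ lowers the energy by $2J(\partial U)$. A cheap contour therefore satisfies

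$$2J(\partial U)<\Delta_U+|\partial U|. \tag{2}$$

Condition on the couplings. As a function of the fields on $U\triangle U'$, the difference $\Delta_U-\Delta_{U'}$ is odd and $2|U\triangle U'|^{1/2}$-Lipschitz. By Gaussian concentration, $\Delta$ thus has sub-Gaussian increments in the metric of the Gaussian process $h(U)=\sum_{t\in U}h_t$.

Let $\mathcal U_K$ consist of $\emptyset$ and the contours $U\ni s$ with $|\partial U|\le K$. Generic chaining and the majorizing measure theorem [19, Theorems 8.5.5 and 8.6.1] give, with probability at least $1-2e^{-u^2}$,

$$\max_{\mathcal U_K}|\Delta_U|\le C\Big(\mathbb E\max_{\mathcal U_K}h(U)+u\max_{\mathcal U_K}|U|^{1/2}\Big).$$

The expected maximum of $h(U)/|\partial U|$ over contours containing $s$ is bounded for $d\ge3$ [3, 7] (see also [5, Section 3.2]). For $d=2$ and contours within distance $R\ge3$ of $s$, it is at most $C(\log R)^{3/4}$ [4, Theorem 1.6]. By isoperimetry, $|U|^{1/2}\le CK^{3/4}$ for $d\ge3$, and $|U|^{1/2}\le CK$ for $d=2$.

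Let $K$ run over powers of two. For $d\ge3$ take $u=(\sigma K)^{1/4}$. For $d=2$ take $u=\sigma^{1/4}$, noting that only $O(\sigma^{4/3})$ values of $K$ occur. Outside an event of probability $C\sigma^{4/3}e^{-\sqrt\sigma}$, every contour $U\ni s$ with $|\partial U|=j$ has $\Delta_U\le\lambda_jj$, where

$$\lambda_j=C\sigma^{1/4}\quad(d\ge3),\qquad \lambda_j=C\big(\sigma^{1/4}+(\log\min(j,L))^{3/4}\big)\quad(d=2).$$

If $d\ge3$ and we consider only $j\ge k$, the exceptional probability is at most $Ce^{-\sqrt{\sigma k}}$.

Outside this event, (2) implies $J(\partial U)<\lambda_jj$. There are at most $C^j$ contours $U\ni s$ with $|\partial U|=j$ [5, equation (15)], and $\mathbb Ee^{-J_e/\lambda}\le\varepsilon_0+2\lambda/\sigma$ for $e\notin E_0$. By Markov's inequality, the remaining probability is at most

$$\sum_{j\ge\max(k,2d)}C^j(\varepsilon_0+2\lambda_j/\sigma)^{j-1}.$$

The bracket is at most $C\sigma^{-3/4}$, unless $d=2$ and $j>\exp(\sigma^{1/3})$. In that case the whole term is at most $2^{-j}$, provided the constant in $L$ is small and $\sigma$ is large. This proves (a) and (b).

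For (c), the terms with $j>3d$ total $O(\sigma^{-9d/4})$. For each of the boundedly many other contours, use $\Delta_U\le2\sum_{t\in U}|h_t|$. This bound is independent of the couplings, so (2) has probability $O(\sigma^{-|\partial U|})=O(\sigma^{-2d})$. □

If $|h_0|>J(\partial\{0\})$, then $z_0^+=z_0^-=\operatorname{sign}h_0$. Together with part (c), this gives

$$c\sigma^{-2d}\le q(\sigma)\le C\sigma^{-2d}\qquad(d\ge3,\ \sigma\ge C). \tag{3}$$

## 3 Tree-reweighted message-passing and its tightenings

**Relaxations of bounded range:** A *relaxation of range $r$* is specified by two families.

- The *clusters* are subsets of $V$ of diameter at most $r$, and include every edge. A feasible point $\tau$ assigns to each cluster a probability distribution on its configurations.
- Each *constraint* requires two clusters to have the same marginal on some box contained in both. All constraints on single nodes are included.

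Both families are chosen before the energy is drawn. Nodes and edges are boxes, so the definition covers cycle constraints of bounded length and clusters tied to their edges, as in [17]. It also covers fully consistent distributions on all cubes of a given side.

Write $x_s(\tau)$ for the mean of $z_s$ under $\tau$. The relaxation minimizes the linear function $\langle H,\tau\rangle$ obtained by replacing each term of (1) by its expectation. Given the node means, the least possible expectation of $|z_s-\eta_{st}z_t|$ is $|x_s-\eta_{st}x_t|$, so

$$\langle H,\tau\rangle\ge H(x(\tau)). \tag{4}$$

The optimal value is concave in $h$, and $-x(\tau)$ is a supergradient for every optimal $\tau$. The optimal vector of means is therefore almost surely unique. We denote it by $x$.

**Fixed variables:** The LP underlying TRW has only the edges as clusters, and is equivalent to minimizing $H$ over $[-1,1]^V$. A fixed point with weak tree agreement determines a set $V^{\rm fix}$ of nodes with a single surviving label. The proof of [12, Theorem 4] shows that taking these labels on $V^{\rm fix}$, and mean zero elsewhere, solves the LP. Thus, for TRW, almost surely $x\in\{-1,0,1\}^V$, and every such fixed point has

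$$p_{\rm cor}:=|V^{\rm fix}|/n=\|x\|_1/n .$$

For $\varepsilon=0$, every relaxation above is exact and $\|x\|_1=n$.

**Weak edges:** The next lemma shows that a weak edge has little influence on any given node.

**Lemma 2.** *Consider objectives $f(\tau)-h\cdot x(\tau)$ and $\tilde f(\tau)-h\cdot x(\tau)$ on the same relaxation, where $f,\tilde f$ are linear, do not depend on $h$, and satisfy $|f-\tilde f|\le a$. Their optimal means satisfy $\mathbb E|x_s-\tilde x_s|\le6\sqrt a$ for every node $s$.*

*Proof.* Let $v,\tilde v$ be the optimal values, and let $h'$ be $h$ with $h_s$ increased by $t>0$. Then

$$t\,x_s(h)\le v(h)-v(h')\le\tilde v(h)-\tilde v(h')+2a\le t\,\tilde x_s(h')+2a .$$

Since $\tilde x_s$ is non-decreasing in $h_s$ and lies in $[-1,1]$, the difference $\tilde x_s(h')-\tilde x_s(h)$ is non-negative with mean at most $2t/\sqrt{2\pi}\le t$. Hence $\mathbb E(x_s-\tilde x_s)_+\le t+2a/t$. Take $t=\sqrt{2a}$, and then exchange the two objectives. □

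## 4 Fractionality properties

**The near-submodular limit:** We begin with the main result. Here $z^\pm$, $y$ and $w$ refer to the box $V$.

**Theorem 1.** *Let $d\ge3$, $\sigma\ge\sigma_0(d)$ and $r\ge1$. For each $N$, fix a relaxation of range $r$, and let $x$ be its optimal vector of means. Then*

$$\lim_{\varepsilon\downarrow0}\ \limsup_{N\to\infty}\ \frac1n\,\mathbb E\Big\|x-\frac{z^++z^-}2\Big\|_1=0 .$$

*In this limit, the expected fraction of nodes with integral marginals is thus at most $q(\sigma)=\Theta(\sigma^{-2d})$. For TRW, $\mathbb E\,p_{\rm cor}$ tends to $q(\sigma)$.*

Neither $\sigma_0$ nor the limit depends on $r$. The proof needs a description of the near-minimizers of the submodular energy $H_+$, which is (1) with all signs set to $+1$. Let $D(x)=H_+(x)-\min H_+$, and tile $\mathbb Z^d$ by cubes of side $\ell$, called *blocks*.

**Lemma 3.** *Let $d\ge3$ and $\sigma\ge\sigma_0(d)$. There is a random variable $Z$ with $\mathbb EZ\le Cn\ell^{-1/(d+1)}$ and the following property. For every $x\in[-1,1]^V$ there is an $m\in[-1,1]^V$, constant on each block, such that*

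$$\sum_{s\in V}|x_s-y_s-m_sw_s|\le C\ell\,\big(D(x)+J(\partial V)\big)+Z. \tag{5}$$

*Proof.* By averaging over the configurations $\operatorname{sign}(x-\theta)$, it suffices to treat a configuration $z$.

Put $R=\lceil\ell^{1/(d+1)}\rceil$. Call a set *large* if its diameter is at least $R$, and *small* otherwise. Let $Z_0$ count the nodes in large cheap contours. Lemma 1(b) gives $\mathbb EZ_0\le Cne^{-\sqrt R}$.

Let $g_s^\pm$ be the minimum of $D^\pm$ over configurations that differ from $z^\pm$ at $s$, and let $Z_1$ count the nodes with $\min(g_s^+,g_s^-)<1/R$. Each $g_s^\pm$ has the form $|a-2h_s|$ with $a$ independent of $h_s$, so $\mathbb EZ_1\le2n/R$.

For any configuration $u$, the excess $D^\pm(u)$ is additive over the components of $\{u\ne z^\pm\}$, because distinct components are not adjacent. A component containing $s$ contributes at least $g_s^\pm$. Consequently,

$$\text{the small components of }\{u\ne z^\pm\}\text{ contain at most }R^{d+1}D^\pm(u)+Z_1\text{ nodes.} \tag{6}$$

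*Reduction to $z^-\le z\le z^+$.* Let $z'=(z\wedge z^+)\vee z^-$ and $\Gamma=D(z)+10J(\partial V)$. Submodularity gives

$$D^\pm(u\wedge z^\pm)+D^\pm(u\vee z^\pm)\le D^\pm(u),$$

and $|D^\pm-D|\le2J(\partial V)$. Hence $D^\pm(z')$, $D^+(z\vee z^+)$ and $D^-(z\wedge z^-)$ are all at most $\Gamma$.

A large component of $\{z\vee z^+\ne z^+\}$ lies in a large component of $\{z^+=-1\}$, and hence in a large cheap contour. The same reasoning applies to $z\wedge z^-$. By (6), $z$ and $z'$ differ on at most $2(R^{d+1}\Gamma+Z_1+Z_0)$ nodes.

*The contours of $z'$.* Let $K$ range over the components of $\{z'=-1\}$, and let $u_K$ be $z^+$ with $K$ set to $-1$. Since $z'\le z^+$, the configuration $u_K$ cuts $\bar K$. Additivity gives $\sum_KD^+(u_K)=D^+(z')\le\Gamma$. The fillings $\bar K$ that are not cheap therefore have total boundary at most $\Gamma$.

For a hole $O$ of $K$, let $P_O$ be the union of the components of $\{z'=1\}$ that lie in $O$ and are adjacent to $K$. The sets $P_O$ are disjoint. Indeed, if one component were used by both $K$ and $K'\ne K$, then each of $K,K'$ would lie in a hole of the other, and so have smaller diameter than the other.

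Since $z^-\le z'$, setting $P_O$ to $1$ in $z^-$ gives a configuration that cuts $O$. By additivity of $D^-$, the holes that are not cheap also have total boundary at most $\Gamma$.

*The phase of each block.* Let $W$ be the union of all large $K$ together with their small holes. Every edge of $\partial W$ is in the boundary of a large filling or a large hole, so

$$|\partial W|\le2\Gamma+2dZ_0 .$$

A node outside $W$ with $z'_s\ne z_s^+$ lies in a small $K$, and hence in a small component of $\{z'\ne z^+\}$. A node of $W$ with $z'_s\neq z^-_s$ lies in a small hole, and hence in a small component of $\{z'\ne z^-\}$. By (6), $z'$ agrees with $y+(1-2\cdot\mathbf 1_W)w$ outside $2(R^{d+1}\Gamma+Z_1)$ nodes.

Let $m$ be the average of $1-2\cdot\mathbf 1_W$ on each block. By the $\ell_1$ Poincaré inequality on a cube, these two functions are at $\ell_1$ distance at most $C\ell|\partial W|$. This proves (5) with $Z=C(\ell Z_0+Z_1)$. □

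*Proof of Theorem 1.* We must show that the vector $m$ of Lemma 3 is close to zero. We construct a second, nearly optimal feasible point that behaves like $-m$. Unless $m$ is small, the average of the two points can be improved by more than optimality allows.

Fix $\delta\in(0,1)$ and put $\beta=\delta^2$. We write $o(1)$ for a quantity that vanishes as $N\to\infty$ and then $\varepsilon\to0$, with $\delta,\sigma,r$ fixed.

**Cells.** Choose an even $\rho\ge2r+4$ such that the bound in Lemma 1(b) for $k=\rho$ is at most $\delta$. Let $\ell$ be the least multiple of $\rho$ exceeding $\varepsilon^{-3/4}$. Because $d\ge3$,

$$\varepsilon\ell\to0,\qquad \ell^{-d/2}/\varepsilon\to0 . \tag{7}$$

Ignore the blocks not contained in $V$, which cover a vanishing fraction of it. Divide each remaining block into cubes $Q_i$ of side $\rho$, called *cells*.

The *wire* of a cell is an axis-parallel line of nodes joining two opposite faces through a central node. Let $(s_i,t_i)$ be its middle edge. The *skeleton* is the union of the wire and the surface of the cell, and the other nodes form the *cavity*. Call the cell *prepared* if:

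- the middle edge has coupling in $[\beta,2\beta]$;
- every other edge within the skeleton has coupling at least $M$;
- the edges meeting the cavity have total coupling at most $\delta\beta$.

Here $M$ is chosen so that $\sum_{s\in Q_i}|h_s|+J(\partial Q_i)<M$ with probability at least $1-\delta$. Cells are prepared independently, with a probability $\gamma>0$ that does not depend on $\varepsilon$. A prepared cell is *active* if its middle edge is non-submodular. Let $\mathcal A$ be the set of active cells. For large $N$, we have $\mathbb E|\mathcal A|\ge\varepsilon\gamma n/(2\rho^d)$.

**Step 1: prepared cells take the value of their block.** Let $A$ be the set of non-submodular edges. We have $|H-H_+|\le2J(A)$, and every configuration is feasible for the relaxation. So (4) gives $D(x)\le4J(A)$, which has mean at most $C\varepsilon\sigma n$. By Lemma 3 and (7), there is a block-constant $m$ with

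$$\mathbb E\|x-y-mw\|_1=o(1)\,n. \tag{8}$$

Condition on cell $i$ being prepared. With probability at least $1-\delta$, both $z^+$ and $z^-$ are constant on its skeleton, since otherwise making the whole cell constant would lower the energy.

If $z^+=-1$ or $z^-=1$ on the skeleton, then $Q_i$ lies in a cheap contour. The boundary of this contour has at least $\rho$ edges, none of them inside $Q_i$. By Lemma 1(b), with $E_0$ the edges inside $Q_i$, this has probability at most $\delta$.

In the remaining case, $w=1$ and $y=0$ on the skeleton. Put $X_i=|x_{s_i}-m_{s_i}|+|x_{t_i}-m_{s_i}|$. Since $\gamma$ and $\rho$ are fixed, (8) yields

$$\operatorname{avg}_i\ \mathbb E[X_i\mid i\text{ prepared}]\le C\delta+o(1). \tag{9}$$

**Step 2: the active cells of a block agree.** For cells $i,j$ in one block, let

$$Y_{ij}=|x_{s_i}-x_{s_j}|+|x_{t_i}-x_{s_j}|\le X_i+2X_j .$$

Let $N_i$ count the prepared cells other than $i$ in its block. Then

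$$\operatorname{avg}_{j\ne i}\mathbb E[X_i\mid i,j\text{ prepared}]=\mathbb E\big[X_iN_i/\mathbb EN_i\mid i\text{ prepared}\big].$$

Since $X_i\le4$ and $N_i/\mathbb EN_i\to1$ in $L^1$, (9) bounds the average of $\mathbb E[Y_{ij}\mid i,j\text{ prepared}]$ over pairs $i\ne j$ by $C\delta+o(1)$.

Conditioning further on $i$ and $j$ being active amounts to setting two signs to $-1$. This changes the objective by at most $8\beta$. By Lemma 2, the average of $\mathbb E[Y_{ij}\mid i,j\text{ active}]$ is also at most $C\delta+o(1)$.

A *profile* $u$ assigns a number in $\delta\mathbb Z\cap[-1,1]$ to each block. Write $u_i$ for its value on the block of cell $i$, and put

$$\operatorname{dist}(x,u)=\sum_{i\in\mathcal A}\big(|x_{s_i}-u_i|+|x_{t_i}-u_i|\big).$$

In a block with $a\ge1$ active cells, choose $u$ by rounding $x_{s_j}$ for the best active $j$. That block then contributes at most $a^{-1}\sum_{i,j\text{ active}}Y_{ij}+2\delta a$.

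The number $a$ is binomial with mean $\nu=\varepsilon\gamma(\ell/\rho)^d\to\infty$. The event $a<\nu/2$ and the terms with $i=j$ therefore contribute $o(1)\nu$ in expectation. Otherwise $a^{-1}\le2/\nu$, and the preceding bound on $Y_{ij}$ applies. Summing over blocks, we obtain a random profile $u$ with

$$\mathbb E\operatorname{dist}(x,u)\le(C\delta+o(1))\,\mathbb E|\mathcal A|. \tag{10}$$

**Step 3: the opposite profile is almost as good.** Condition on all couplings and signs, which determines $\mathcal A$. For each profile $v$, define

$$\Psi(v;h)=\min_\tau\big\{\langle H,\tau\rangle+\beta\operatorname{dist}(x(\tau),v)\big\}.$$

Exchanging the two labels preserves the feasible set and the edge terms, so $\Psi(-v;h)=\Psi(v;-h)$. Thus $\Psi(-v;h)-\Psi(v;h)$ is an odd, $2\sqrt n$-Lipschitz function of $h$. Let $\Xi$ be its maximum over all profiles $v$. There are at most $(3/\delta)^{n/\ell^d}$ profiles, so Gaussian concentration and (7) give

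$$\mathbb E\,\Xi\le Cn\ell^{-d/2}\sqrt{\log(3/\delta)}=o(1)\,\mathbb E|\mathcal A|. \tag{11}$$

Let $\tau$ be optimal for the relaxation. Let $\tau'$ attain $\Psi(-u;h)$, and put $x'=x(\tau')$. The number $\Delta=\langle H,\tau'\rangle-\langle H,\tau\rangle$ is non-negative, and

$$\Delta+\beta\operatorname{dist}(x',-u)\le\beta\operatorname{dist}(x,u)+\Xi. \tag{12}$$

**Step 4: improving the average.** We modify $(\tau+\tau')/2$ in every active cell, keeping all node marginals.

First, in each cluster, make the cavity variables independent of one another and of all other variables. This preserves every constraint and costs at most $2\delta\beta$ per cell.

Next, consider a cluster containing both $s_i$ and $t_i$. By the choice of $\rho$, it consists of cavity nodes and some maximal runs of consecutive wire nodes. Make the runs independent, keeping the law of each. On the run through the middle edge, replace the law of $(z_{s_i},z_{t_i})$ by the coupling of their marginals that minimizes the mean of $|z_{s_i}+z_{t_i}|$. Then draw the two sides of that run independently, from their old conditional laws given $z_{s_i}$ and $z_{t_i}$ respectively.

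A box inside the cluster meets the wire in an interval of a single run. If the box does not contain the middle edge, this second operation leaves its marginal unchanged. If it does, its new marginal is obtained from the old one by the same rule in every cluster. Hence all constraints still hold.

Put $a_i=x_{s_i}+x_{t_i}$ and $a_i'=x'_{s_i}+x'_{t_i}$. The second operation changes the cost of the middle edge only, and lowers it by at least

$$\tfrac\beta2\big(|a_i|+|a_i'|-|a_i+a_i'|\big)\ge\beta\big(2|u_i|-|a_i-2u_i|-|a_i'+2u_i|\big).$$

The resulting feasible point cannot be better than $\tau$. Therefore

$$2\beta\sum_{i\in\mathcal A}|u_i|\le\tfrac12\Delta+\beta\operatorname{dist}(x,u)+\beta\operatorname{dist}(x',-u)+2\delta\beta|\mathcal A| .$$

Combining this with (12) gives

$$\sum_{i\in\mathcal A}|x_{s_i}|\le2\operatorname{dist}(x,u)+\delta|\mathcal A|+\Xi/(2\beta).$$

By (10) and (11), the average of $\mathbb E[\,|x_{s_i}|\mid i\text{ active}]$ is at most $C\delta+o(1)$.

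**Step 5: returning to all nodes.** By Lemma 2, the same bound holds with "prepared" in place of "active". By (9), it then holds with $m_{s_i}$ in place of $x_{s_i}$. Each block has at least half its expected number of prepared cells with probability $1-o(1)$. Since $m$ is constant on blocks, it follows that $\mathbb E\|m\|_1\le(C\delta+o(1))n$.

Now (8) gives $\mathbb E\|x-y\|_1\le(C\delta+o(1))n$, and $\delta$ was arbitrary. The remaining claims follow from $\mathbb E\|y\|_1/n\to q(\sigma)$ and (3). □

**Remarks:** The argument at the start of Step 1 also bounds the duality gap by $4J(A)$, which is $O(\varepsilon\sigma)$ per node in expectation. The relaxations thus compute the minimum energy almost exactly while leaving most variables undecided. Prepared cells are very rare, so the proof applies only when $\varepsilon$ is extremely small in terms of $r$ and $\sigma$. For TRW itself this restriction can be removed.

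**A uniform bound for TRW:** The next result covers every value of the mixing parameter, on grids of explicit size.

**Theorem 2.** *Let $d\ge2$, $\sigma\ge C$ and $\varepsilon'=\min(\varepsilon,1-\varepsilon)>0$. Suppose that $N\ge\sigma^3/\varepsilon'$ and, if $d=2$, that $\varepsilon'\ge\exp(-c\sigma^{4/3})$. Then TRW satisfies $\mathbb E\,p_{\rm cor}\le C\sigma^{-1/20}$.*

*Proof.* Exchanging the labels on one side of the bipartite grid replaces $\varepsilon$ by $1-\varepsilon$, so assume $\varepsilon\le\frac12$. Since $H(x)\le H(0)=0$,

$$\sum_{(s,t)\in E}J_{st}|x_s-\eta_{st}x_t|\le h\cdot x. \tag{13}$$

**Case $\varepsilon\ge\sigma^{-3/4}$.** Call an edge *strong* if $J_{st}\ge\sigma^{11/12}$, and *violated* if $x_s\ne\eta_{st}x_t$. By (13), the expected number of violated strong edges is at most $\sigma^{-11/12}n$.

Partition $V$ into two-dimensional rectangles with sides between $R=\lceil\sigma^{5/12}\rceil$ and $2R$. The rectangles containing a violated strong edge cover at most $C\sigma^{-1/12}n$ nodes in expectation.

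A unit square is *frustrated* if an odd number of its signs are negative, which has probability at least $\varepsilon/2$. A rectangle contains such a square except with probability $e^{-c\varepsilon R^2}\le C\sigma^{-1/12}$. Choose one using the signs alone. Its four edges are strong except with probability $4\sigma^{-1/12}$.

Suppose a given node is not joined to a given corner of this square by strong edges within the rectangle. Then the two are separated by a dual circuit, or a dual path between boundary points, that crosses no strong edge. If its length is $k$, it passes within distance $Ck$ of one of the two nodes. The probability of this event is at most

$$\sum_{k\ge1}Ck^23^k\sigma^{-k/12}\le C\sigma^{-1/12}.$$

A frustrated square with no violated edge has $x=0$ at its corners, and zeros propagate along edges that are not violated. Hence $\mathbb E\,p_{\rm cor}\le C\sigma^{-1/12}$.

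**Case $\varepsilon<\sigma^{-3/4}$.** Write $H=H_0+H_1$, where $H_1$ consists of the non-submodular edge terms. Partition $V$ into boxes with sides between $L/3$ and $L=\lceil\sigma^3/\varepsilon\rceil$.

In each box $B$, form $z^\pm$ and $y$ using the couplings $J_e\mathbf 1\{\eta_e=1\}$. Lemma 1(a) applies with $\varepsilon_0=\varepsilon$; for $d=2$ this uses the lower bound on $\varepsilon$. Thus $\mathbb P(y_s\ne0)\le C\sigma^{-9/4}$. This remains true conditionally on a given edge being non-submodular, in which case $y$ is independent of the coupling of that edge.

Let $b=\sum_BJ(\partial B)$, so that $\mathbb Eb\le C\sigma n/L\le C\varepsilon\sigma^{-2}n$. Patching the boxes together gives two configurations that minimize $H_0$ up to $Cb$. By convexity, so does $y$. Since $H(x)\le H(y)$,

$$\mathbb EH_1(x)\le\mathbb EH_1(y)+C\,\mathbb Eb\le C\varepsilon\sigma^{-5/4}n. \tag{14}$$

Let $T(x)$ be the sum of the submodular edge terms, and let $y'$ be built like $y$ with all couplings halved. Then $y'$ minimizes $\frac12T(x)-h\cdot x$ up to $Cb$, and (13) gives

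$$\tfrac12T(x)\le h\cdot x-\tfrac12T(x)\le h\cdot y'+Cb .$$

By Hölder's inequality and Lemma 1(a), $\mathbb E|h_sy'_s|\le C\,\mathbb P(y'_s\ne0)^{2/3}\le C\sigma^{-3/2}$. Combining this with (14), we get for both $\eta=\pm1$

$$\sum_{(s,t)\in E}\mathbb E\big[J_{st}|x_s-\eta x_t|\ \big|\ \eta_{st}=\eta\big]\le C\sigma^{-5/4}n. \tag{15}$$

Let $x^e$ be the optimum when the coupling of $e=(s,t)$ is set to zero, and let $\beta=\sigma^{-1/10}$. The event $J_e\in[\beta,2\beta]$ has probability at least $c\beta/\sigma$. Restricting (15) to this event and applying Lemma 2 yields

$$\frac1n\sum_{e=(s,t)}\mathbb E|x^e_s-\eta x_t^e|\le C\sigma^{-1/4}\beta^{-2}+C\sqrt\beta\le C\sigma^{-1/20}.$$

If $x_s^e=x_t^e=0$, then $x^e$ stays optimal when $e$ is restored, and so $x_s=x_t=0$. Otherwise $|x_s^e-\eta x_t^e|\ge1$ for one of the two signs. Summing over the edges completes the proof. □

## 5 Complete graphs and the earlier experiments

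The experiments of [12] also use complete graphs, with the product of interaction strength and degree held fixed. In this case the limit can be computed explicitly. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density.

**Theorem 3.** *On the complete graph with $N$ nodes, let $\sigma=\kappa/N$, with $\kappa>0$ and $\varepsilon\in(0,1]$ fixed. Put $b=\kappa\sqrt{2/\pi}$, and let $f$ be the largest solution of $f=2\Phi(bf)-1$. Then for TRW, $p_{\rm cor}\to1-f$ in probability. This limit is less than one exactly when $\kappa>\pi/2$.*

*Proof.* Let $x\in\{-1,0,1\}^V$ have fractions $a_\pm$ of its entries equal to $\pm1$. For such entries, $|x_s+x_t|-|x_s-x_t|=2x_sx_t$. The edge terms of $H(x)$ therefore have mean

$$Nb\big[a_+(1-a_+)+a_-(1-a_-)+\varepsilon(a_+-a_-)^2\big]+O(1).$$

They deviate from this mean by $tN$ with probability at most $2\exp(-ct^2N^2/\kappa^2)$. With high probability, the deviation is thus $o(N)$ for all $3^N$ vectors at once.

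Given $a_\pm$, the largest value of $h\cdot x$ is $N[\varphi(\Phi^{-1}(a_+))+\varphi(\Phi^{-1}(a_-))]+o(N)$, uniformly, by the law of large numbers. So the minimum of $H/N$ given $a_\pm$ converges uniformly, in probability, to

$$\psi(a_+)+\psi(a_-)+b\varepsilon(a_+-a_-)^2,\qquad \psi(a)=ba(1-a)-\varphi(\Phi^{-1}(a)).$$

We have $\psi(a)=\psi(1-a)$ and $\psi'\big(\frac{1-t}2\big)=bt-\Phi^{-1}\big(\frac{1+t}2\big)$. By strict concavity of $\Phi$ on $(0,\infty)$, this derivative is positive for $0<t<f$ and negative for $f<t<1$. The minimizers of $\psi$ are therefore $(1\pm f)/2$.

The constraint $a_++a_-\le1$ and the last term leave $a_+=a_-=(1-f)/2$ as the unique minimizer. Hence $p_{\rm cor}=a_++a_-\to1-f$. Finally, $f>0$ exactly when $b\sqrt{2/\pi}>1$. □

In the units of [12], the transition occurs when interaction strength times degree equals $\pi/\sqrt2\approx2.22$. Theorem 3 gives the limiting curve behind the approximate size invariance reported for their Figure 2(b). Above the transition, the limit is the same for every $\alpha<1$. The near-perfect performance close to $\alpha=1$ in their Figure 2(d), measured at $N=32$, is therefore a finite-size effect in that range.

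## 6 Conclusion

In the ensemble of [12], on strongly coupled grids of dimension three or more, the exactness of TRW for submodular energies does not extend continuously to near-submodular ones. Any positive density of non-submodular edges leaves most variables undecided on a large grid. As that density tends to zero, every fixed relaxation of bounded range approaches the same fractional point.

Our proofs rely on the symmetry of the random node terms, and Theorem 1 does not cover clusters chosen after seeing the instance. It also needs two distinct ground states, which the planar random field Ising model does not have [1]. Two questions remain open: whether one fixed $\varepsilon>0$ defeats all ranges $r$ at once, and whether the same collapse occurs for the attractive Potts model with three or more labels.
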